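# Real-time electricity markets with forward-looking generators: convergence in every equilibrium and a speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-time dispatch when generators are not told how to bid. Firms have private, constant, smooth and strongly convex costs, and maximize discounted profit over all history-dependent strategies. The load is constant and known, and the network is lossless and starts near a secure equilibrium. We give a frequency-driven mechanism that pays price bids only on changes of output. It keeps the nonlinear swing dynamics secure under arbitrary bids. In every Bayesian Nash equilibrium, the dispatch converges in mean square to the optimum under generator limits and linear line limits, and the frequency is restored. Equilibria exist, for example, with independent types and finite, successively refined bid sets.

We then determine how fast such a market can be. Let $r$ be the discount rate, and suppose that an explicit index $s$ of market power is at most $1/8$. A nodal-price market with cost-curve bids and clearing period $h\le1/r$ has settling time at most $h+32s/r$ in every equilibrium, up to bid rounding. Conversely, at every regular operating point there are independent cost shocks for which no voluntary mechanism without deficit settles faster than $s/(8r)$.

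## I. Introduction

A real-time market merges economic dispatch with frequency control by letting bids move the setpoints of a running grid. Stability proofs for such markets usually prescribe how generators revise their bids. A firm that expects to stay in the market need not comply. It can imitate a more expensive firm, delay its trades, or collude, and the folk theorem [7] suggests that patience makes matters worse. We ask whether dispatch and frequency can still be made to converge, and how quickly.

*Literature review:* Stegink, Cherukuri, De Persis, van der Schaft and Cortés [1] couple Bertrand bidding with the swing equations. For a prescribed bid update they prove local convergence to an efficient Nash equilibrium of the static game, and they leave generator bounds and flow constraints for future work. A sampled version appears in [2]. Deviations from a prescribed update are examined in [3], without network dynamics and with at least two generators at each generating bus. The designs in [4], [5] have participants respond to current prices. In [6], Vickrey–Clarke–Groves payments make truthful reporting approximately optimal. None of these results describes all equilibria of the dynamic game.

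The closest ideas come from economics. Allaz and Vila [8] showed that repeated contracting erodes market power. Vayanos [9] and Du and Zhu [10] solve for linear equilibria of sequential double auctions with quadratic payoffs. In [10], the allocation among $n$ traders converges at a rate of order $nr$. The idea that a trader's remaining profit must dominate any immediate opportunity underlies the long-run results of [11], [12]; see also [13], and [14] for retrading without discounting. We make this idea quantitative by summing unilateral deviations, as in smoothness arguments [15]. Our lower bound adapts the information-rent method of [16], [17].

*Statement of contributions:* Theorem V.4 proves convergence of the interconnected market and network in every equilibrium, under the assumptions of Sections II and III. It allows any ownership structure, correlated private information and private discount rates. The Lyapunov function is the excess cost plus the network energy, minus a multiple of the profit that firms still expect to gain.

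Theorems VI.1 and VI.2 show that, at regular operating points with $s\le1/8$, the optimal settling time is $s/r$ up to absolute constants. The upper bound covers all equilibria of one mechanism. The lower bound covers all voluntary mechanisms without deficit. Faster clearing therefore cannot remove the time scale of the economic layer.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$. For $S\subset[n]$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. The positive constants $c,K$ may change between lines. They depend on the network, the cost bounds, the fixed design parameters and the initial state. They do not depend on the round, the discount rate, the barrier weight, the prior or the equilibrium.

## II. Power network model

Consider a connected lossless network with $n$ buses, incidence matrix $D$, and one generator per bus. With phase angles $\varphi\in\mathbf 1^\perp$ and frequency deviations $\omega$, the swing equations are

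$$\dot\varphi=\Pi\omega,\qquad M\dot\omega=-D\Gamma\sin(D^T\varphi)-A\omega+P-P_d. \tag{1}$$

The matrices $M,A,\Gamma$ are diagonal and positive definite, $P$ is the generation, and $P_d$ is a constant load.

Let $\mathcal N$ be the polyhedron defined by $\mathbf 1^TP=\mathbf 1^TP_d$ and finitely many linear line limits. On a radial network, steady-state flow limits are exactly of this form. The admissible setpoints form the polytope

$$\mathcal P=\mathcal N\cap\prod_i[\underline P_i,\overline P_i],$$

assumed to have dimension $n-1$. We assume that every $P\in\mathcal P$ admits an equilibrium $\bar x(P)=(\bar\varphi(P),0)$ that is *secure*, meaning that all line angle differences lie in $(-\pi/2,\pi/2)$.

Setpoints are updated with period $h$. Starting from $P^0\in\mathcal P$, we have $P(t)=P^{k+1}\in\mathcal P$ on $[kh,(k+1)h)$. Put $\Delta^k=P^{k+1}-P^k$ and $x=(\varphi,\omega)$.

**Lemma II.1** (Tracking of secure equilibria). *There are $\zeta\in(0,1)$, $\gamma,\rho>0$ and a function $v$ with $\|x-\bar x(P)\|\le v(x,P)\le K\|x-\bar x(P)\|$ such that the following holds for $v_k=v(x(kh),P^k)$. If $v_0\le\rho$ and $\gamma\|\Delta^k\|\le(1-\zeta)\rho$ for all $k$, then the state is always secure, $v_k\le\rho$, and*

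$$v_{k+1}\le\zeta v_k+\gamma\|\Delta^k\|,\qquad \|\omega(t)\|\le v_k+\gamma\|\Delta^k\|\ \text{ on }[kh,(k+1)h]. \tag{2}$$

*Proof.* On the convex set of secure angles, $D\Gamma\sin(D^T\varphi)$ is the gradient of a function whose Hessian $H$ is positive definite on $\mathbf 1^\perp$. Hence $\bar x$ is unique and smooth. For the linearization at $\bar x(P)$, the energy $\frac12\omega^TM\omega+\frac12(\varphi-\bar\varphi)^TH(\varphi-\bar\varphi)$ has derivative $-\omega^TA\omega$. LaSalle's principle shows that the Jacobian is Hurwitz.

Let $X(P)\succeq I$ be a smooth solution of the associated strict Lyapunov equation, and set $v=\|X(P)^{1/2}(x-\bar x(P))\|$. Since $\mathcal P$ is compact, there are $\alpha,\rho>0$ such that the set $\{v\le2\rho\}$ is secure and $\dot v\le-\alpha v$ on it for constant $P$. For bounded $x$, the function $v$ is Lipschitz in $P$, with some constant $\gamma$. An update raises $v$ to at most $v_k+\gamma\|\Delta^k\|\le2\rho$. The claims follow by induction with $\zeta=e^{-\alpha h}$. ∎

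## III. Problem description

### A. Coordination between the ISO and the firms

The cost $C_i$ of generator $i$ belongs to the class $\mathcal C_i$ of twice continuously differentiable functions on $[\underline P_i,\overline P_i]$ with

$$0<q_i\le C_i''\le L_i,\qquad C_i'(P_i^0)\in[\underline c_i,\overline c_i],\qquad C_i(P_i^0)=0.$$

The last condition is a normalization. Put $q=\min q_i$ and $L=\max L_i$, and let $[\underline b,\overline b]$ contain all admissible marginal costs. The independent system operator (ISO) knows the network, the load and these classes, but not the costs. It seeks the economic dispatch $P^*$, which minimizes $C(P)=\sum_iC_i(P_i)$ over $\mathcal P$.

In round $k$ the ISO collects simultaneous bids. It then sets $P^{k+1}$ and payment rates $R^{k+1}\in\mathbb R^n$, both of which apply until the next round. The initial rates $R^0$ are given.

### B. Dynamic electricity market game

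- **Players:** the firms, which form an arbitrary partition of $[n]$. A cartel can be treated as one firm.
- **Types:** the type $\theta_S$ of firm $S$ lies in a standard Borel space. It specifies the firm's costs, its discount rate $r_S\ge r>0$, and any further signals. Types have an arbitrary joint prior, which the ISO need not know.
- **Strategies:** bids depend measurably on the type, private randomization and past observations. A firm observes a fixed function of past bids that includes its own bids and setpoints. This covers local frequency measurements as well as full disclosure.
- **Payoff:** the expectation of $\int_0^\infty r_Se^{-r_St}\sum_{i\in S}\big(R_i(t)-C_i(P_i(t))\big)dt$.

**Definition III.1** (Nash equilibrium). A strategy profile is a *Nash equilibrium* if almost every type of every firm maximizes its conditional expected payoff.

No refinement is imposed, so equilibria sustained by threats are included. Assume $rh\le1$, and put $\beta_S=e^{-r_Sh}\le\beta=e^{-rh}$. Then $1-\beta\ge rh/2$. The *gain* of firm $S$ in round $k$ is

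$$u_S^k=\sum_{i\in S}\big(R_i^{k+1}-R_i^k-C_i(P_i^{k+1})+C_i(P_i^k)\big).$$

For bounded gains, summation by parts shows that the payoff is the initial profit rate plus $\sum_k\beta_S^ku_S^k$.

We allow bids to be rounded. In round $k$ they are restricted to a subset that is $\varepsilon_k$-dense in the full bid space, where $\varepsilon_k=\varepsilon\vartheta^k$ and $0<\vartheta\le1/2$. For $\varepsilon>0$ these subsets are finite. For $\varepsilon=0$ there is no restriction.

### C. Objectives

We seek a mechanism under which $P\to P^*$ and $\omega\to0$ in every equilibrium. We also seek the smallest achievable *settling time*

$$\mathcal T=\int_0^\infty\sqrt{g(t)/g_0}\,dt.$$

Here $g(t)=\mathbb E[C(P(t))-C(P^*)]$ and $g_k=\mathbb E[C(P^k)-C(P^*)]$, and $\mathcal T$ is defined when $g_0>0$. If the error $\sqrt{g(t)/g_0}$ equals $e^{-t/T}$, then $\mathcal T=T$.

## IV. Existence and properties of Nash equilibria

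Both of our mechanisms will have two properties.

- **(P1)** Gains are bounded and uniformly Lipschitz in the current bids.
- **(P2)** Each firm has a *safe bid* in the full bid space. It depends only on the firm's costs and setpoints, and gives $u_S^k\ge0$ whatever the others bid.

**Proposition IV.1** (Existence). *Assume (P1) and $\varepsilon>0$. If the prior is absolutely continuous with respect to the product of its marginals, then a Nash equilibrium exists. This includes independent types and finite type spaces.*

*Proof.* A firm has finitely many observation records in each round. Its plans, which assign a bid to every record, form a countable product of finite sets and hence a compact metrizable space. By (P1) and discounting, payoffs are bounded and continuous in the plans. Apply Theorem A.1 with plans as actions. Testing a countable dense set of plans gives optimality for almost every type. ∎

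The next lemma takes the place of a model of bidding. Write $U_k=\sum_S\mathbb Eu_S^k$.

**Lemma IV.2** (Anticipated profit). *Assume (P1) and (P2). Every Nash equilibrium has a bounded sequence $w_k\ge0$ such that*

$$U_k\ge w_k-\beta w_{k+1}-K\varepsilon_k, \tag{3}$$

$$w_k\ge\sum_S\mathbb E\tilde u_S^k-K\varepsilon_k. \tag{4}$$

*Here $\tilde u_S^k$ is the gain of $S$ if it alone replaces its round-$k$ bid by any function of its own information with values in the full bid space.*

*Proof.* Let $W_S^k=\sum_{l\ge0}\beta_S^lu_S^{k+l}$. Suppose that $S$ follows its equilibrium strategy before round $k$, submits the replacement in round $k$, and bids safely afterwards, rounding where necessary. Earlier play and the rivals' round-$k$ bids are unchanged. The deviation is unprofitable and $\beta_S^k>0$, so

$$\mathbb E[W_S^k\mid\theta_S]\ge\mathbb E[\tilde u_S^k\mid\theta_S]-K\varepsilon_k.$$

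Taking the safe bid as the replacement gives $\mathbb E[W_S^k\mid\theta_S]\ge-K\varepsilon_k$. Moreover,

$$u_S^k=W_S^k-\beta W_S^{k+1}+(\beta-\beta_S)W_S^{k+1},$$

and $\beta-\beta_S\ge0$ is a function of $\theta_S$. Thus $w_k=\sum_S\mathbb EW_S^k+K\varepsilon_k$ has the stated properties. ∎

## V. Interconnection of the market with the network dynamics

### A. Price bidding with incremental settlement

Let $\ell_1,\dots,\ell_J$ be the slacks of the inequalities defining $\mathcal P$, scaled to lie in $(0,1]$ on its relative interior. Put $\psi=-\sum_j\log\ell_j\ge0$. In this section, $P^0$ lies in the relative interior and $v_0\le\rho$.

Each generator bids a price $b_i^k\in[\underline b,\overline b]$. The ISO measures $\omega^k=\omega(kh)$ and computes

$$\hat P^k=\arg\min_{P\in\mathcal P}\Big\{(b^k+\sigma^2\omega^k)^TP+\mu_k\psi(P)+\tfrac L2\|P-P^k\|^2\Big\}, \tag{5a}$$

$$P^{k+1}=P^k+\eta d^k,\qquad d^k=\hat P^k-P^k, \tag{5b}$$

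$$R_i^{k+1}=R_i^k+b_i^k\Delta_i^k+\tfrac L2(\Delta_i^k)^2. \tag{5c}$$

The weights $\mu_k\in(0,1]$ are nonincreasing. The frequency gain $\sigma\ge0$ is arbitrary, and the step $\eta\in(0,1]$ satisfies

$$\gamma\eta\operatorname{diam}\mathcal P\le(1-\zeta)\rho,\qquad 6\gamma\eta\sigma^2\le(1-\zeta)L. \tag{6}$$

The frequency enters as in [1]. The essential change is (5c): a new bid prices the change in output and leaves earlier payments in force.

Define the markup $z^k=b^k-\nabla C(P^k)$. Since $0\le C_i''\le L$,

$$(z_S^k)^T\Delta^k\le u_S^k\le(z_S^k)^T\Delta^k+\tfrac L2\|\Delta_S^k\|^2. \tag{7}$$

Bidding marginal cost is therefore safe, which gives (P2). Property (P1) holds because $\hat P^k$ is $1/L$-Lipschitz in $b^k$.

### B. Analysis of one round

We omit the round index where convenient. The optimality condition for (5a) is

$$\Pi\big(b+\sigma^2\omega+\mu\nabla\psi(\hat P)+Ld\big)=0. \tag{8}$$

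Define

$$B_k=\psi(P^k)-\psi(\hat P^k)+\nabla\psi(\hat P^k)^Td^k\ge0,\qquad f_k=\|d^k\|^2+\mu_kB_k+v_k^2,$$

and put $\kappa=L(1-\zeta)/(8\gamma^2\eta)$.

**Proposition V.1** (Security and budget under arbitrary bids). *For every bid sequence the state is always secure, and*

$$\mathbf 1^T(R^{k+1}-R^k)+\mu_k\big(\psi(P^{k+1})-\psi(P^k)\big)+\kappa(v_{k+1}^2-v_k^2)\le-cf_k. \tag{9}$$

*In particular, $\mathbf 1^TR^k\le\mathbf 1^TR^0+\mu_0\psi(P^0)+\kappa v_0^2$.*

*Proof.* Lemma II.1 applies by (6). By convexity of $\psi$ and (8), the first two terms of (9) sum to at most

$$\eta\big(b+\mu\nabla\psi(\hat P)\big)^Td-\eta\mu B_k+\tfrac L2\eta^2\|d\|^2\le\eta\sigma^2v_k\|d\|-\tfrac{\eta L}2\|d\|^2-\eta\mu B_k.$$

From (2) and convexity of the square,

$$\kappa(v_{k+1}^2-v_k^2)\le-\kappa(1-\zeta)v_k^2+\tfrac{\eta L}8\|d\|^2.$$

Finally, $\eta\sigma^2v_k\|d\|\le\frac{\eta L}8\|d\|^2+\frac{2\eta\sigma^4}Lv_k^2$, and (6) gives $2\eta\sigma^4/L\le\kappa(1-\zeta)/2$. This proves (9). Summing it, with $\psi\ge0$ and $\mu_k$ nonincreasing, gives the budget bound. ∎

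Let $F_\mu=C+\mu\psi$, and let $P_\mu^*$ be its minimizer on $\mathcal P$.

**Lemma V.2** (Barrier estimates). *All slacks at $\hat P$ and at $P_\mu^*$ are at least $c\mu$. Moreover,*

$$\tfrac q2\|P_\mu^*-P^*\|^2\le C(P_\mu^*)-C(P^*)\le J\mu.$$

*Proof.* Each of the two points satisfies $\Pi(y+\mu\nabla\psi(P))=0$ for some $\|y\|\le K$. Therefore, for $P'\in\mathcal P$,

$$\mu\sum_j\Big(\frac{\ell_j(P')}{\ell_j(P)}-1\Big)=y^T(P'-P).$$

Taking $P'=P^0$ bounds the slacks. Taking $P=P_\mu^*$, $y=\nabla C(P_\mu^*)$ and $P'=P^*$ gives the upper cost bound by convexity. The lower bound is strong convexity. ∎

Put $V_k=F_{\mu_k}(P^k)-\min F_{\mu_k}+\kappa v_k^2$. The next lemma shows that a slowly moving, inefficient dispatch requires markups, and that markups invite deviations.

**Lemma V.3** (Markups). *For all bids,*

$$V_k\le K\Big(f_k+\sum_S\|\Pi z_S^k\|^2\Big). \tag{10}$$

*If firm $S$ alone moves its bids halfway to marginal cost, its gain satisfies*

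$$\tilde u_S^k\ge\tfrac12u_S^k+c\mu_k\|\Pi z_S^k\|^2-\tfrac L4\|\Delta_S^k\|^2. \tag{11}$$

*Proof.* Let $G=\Pi\nabla F_\mu(\hat P)$. By (8), $\|G\|\le\|\Pi z\|+\sigma^2v_k+2L\|d\|$. Also,

$$F_\mu(\hat P)-\min F_\mu\le\frac{\|G\|^2}{2q},\qquad F_\mu(P)-F_\mu(\hat P)\le\|G\|\|d\|+\tfrac L2\|d\|^2+\mu B_k.$$

Since $\Pi z=\sum_S\Pi z_S$, this gives (10).

Lemma V.2 gives $\mu\nabla^2\psi(\hat P)\preceq(K/\mu)I$ for every bid vector. Differentiating (8),

$$-\frac{\partial\hat P}{\partial b}=\Big(\Pi\big(LI+\mu\nabla^2\psi(\hat P)\big)\Pi\Big)^\dagger\succeq c\mu\Pi.$$

Integrate along the segment from $b$ to $b-z_S/2$. The new increment $\tilde\Delta$ satisfies $z_S^T\tilde\Delta\ge z_S^T\Delta+c\mu\|\Pi z_S\|^2$. By (7), $\tilde u_S\ge\frac12z_S^T\tilde\Delta$ and $z_S^T\Delta\ge u_S-\frac L2\|\Delta_S\|^2$. These inequalities give (11). ∎

### C. Convergence analysis

**Theorem V.4** (Convergence in every equilibrium). *Consider (1) and (5) under (6), with $P^0$ in the relative interior of $\mathcal P$ and $v_0\le\rho$. The following hold for every prior and every Nash equilibrium.*

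*(i) If $\mu_k=\mu$, then*

$$\mathbb E\big[\|P(t)-P_\mu^*\|^2+\|\omega(t)\|^2\big]\le\frac Kr\,e^{-c\mu rt},$$

*and $P_\mu^*$ costs at most $J\mu$ more than $P^*$.*

*(ii) If $\mu_k=\mu_0/\sqrt{k+1}$, then*

$$\mathbb E\big[\|P(t)-P^*\|^2+\|\omega(t)\|^2\big]=O(t^{-1/2}).$$

*With at least two firms, also $\mathbb E\|b^k-\nabla C(P^*)\|^2=O(k^{-1/2}\log k)$. The implied constants may depend on $r$ and $\mu_0$, but not on the prior or the equilibrium.*

*Proof.* Put $\bar V_k=\mathbb EV_k$, $\bar f_k=\mathbb Ef_k$ and $Z_k=\sum_S\mathbb E\|\Pi z_S^k\|^2$. Define

$$e_k=2^{-k}+(\mu_k-\mu_{k+1})\big(1+\log(1/\mu_{k+1})\big).$$

**Energy balance.** We have $F_{\mu_{k+1}}\le F_{\mu_k}$. By Lemma V.2,

$$\min F_{\mu_k}-\min F_{\mu_{k+1}}\le(\mu_k-\mu_{k+1})\psi(P^*_{\mu_{k+1}})\le Ke_k.$$

Hence (9) gives $\bar V_{k+1}-\bar V_k+U_k\le-c\bar f_k+Ke_k$. With (3), this becomes

$$\bar V_{k+1}-\bar V_k+w_k-\beta w_{k+1}\le-c\bar f_k+Ke_k. \tag{12}$$

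In particular, $w_k-\bar V_k\le\beta(w_{k+1}-\bar V_{k+1})+Ke_k$. Since $w$ is bounded, iteration yields

$$w_k\le\bar V_k+K\tilde e_k,\qquad\tilde e_k=\sum_{l\ge0}\beta^le_{k+l}. \tag{13}$$

**Equilibrium inequality.** Insert (11) into (4), and bound $U_k$ from below by (3). Using $w_{k+1}\ge0$, we obtain

$$\mu_kZ_k\le K(w_k+w_{k+1}+\bar f_k+e_k). \tag{14}$$

By (10), the same bound holds for $\mu_k\bar V_k$.

**Lyapunov function.** Define

$$\mathcal L_k=\bar V_k-\tfrac{1+\beta}2w_k.$$

By (13),

$$\tfrac{1-\beta}2\bar V_k-K\tilde e_k\le\mathcal L_k\le\bar V_k. \tag{15}$$

Rearranging (12) and using the bound on $\mu_k\bar V_k$ gives

$$\mathcal L_{k+1}-\mathcal L_k\le-\tfrac{1-\beta}2(w_k+w_{k+1})-c\bar f_k+Ke_k\le-c(1-\beta)\mu_k\bar V_k+Ke_k.$$

Taking $c\le1/4$, we conclude that

$$\mathcal L_{k+1}\le\big(1-c(1-\beta)\mu_k\big)\mathcal L_k+Ke_k. \tag{16}$$

**Rates.** In case (i), $e_k=2^{-k}$. Then (15) and (16) give $\bar V_k\le(K/r)e^{-c\mu rkh}$. Strong convexity, (2) and Lemma V.2 prove (i).

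In case (ii), both $e_k$ and $\tilde e_k$ are $O(k^{-3/2}\log k)$. Thus $\mathcal L_k$ is bounded above. Iterating (16) from $\lfloor k/2\rfloor$ to $k$ bounds it above by $O(k^{-1}\log k)$. By (15), (13) and (12), the quantities $\bar V_k$, $w_k$ and $\bar f_k$ are all $O(k^{-1}\log k)$. Lemma V.2 and (2) give the first claim.

With at least two firms, $\|\Pi z_S\|^2\ge\|z_S\|^2/n$. Hence (14) gives $\mathbb E\|z^k\|^2=O(k^{-1/2}\log k)$, and the second claim follows. ∎

Suppose that each firm owns one generator, no line limit or upper bound is active at $P^*$, lower bounds are zero, and at least two generators produce. Then $\nabla C(P^*)$ is an efficient Nash equilibrium of the static Bertrand game [1, Prop. IV.1]. The bids thus reach the target of [1] without a prescribed update.

**Remark V.5** (Role of the settlement). Replace (5c) by the spot payment $R_i^{k+1}=b_i^kP_i^{k+1}$. Take $\sigma=\varepsilon=0$ and $\underline P_i\ge P_{\min}>0$, and let all firms bid $\overline b$ forever. The setpoint update is nonexpansive in $P^k$ and $\eta/L$-Lipschitz in $b^k$. A firm that lowers its bids by $\nu^l\ge0$ in rounds $l\ge0$ therefore changes its round-$k$ profit by at most

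$$-P_{\min}\|\nu^k\|+\frac{\sqrt n(\overline b-\underline b)\eta}L\sum_{l\le k}\|\nu^l\|.$$

The discounted sum is nonpositive when $\sqrt n(\overline b-\underline b)\eta\le(1-\beta)LP_{\min}$. There is then an equilibrium whose dispatch does not depend on the costs at all.

## VI. The optimal speed of the market

The rate in Theorem V.4(i) is proportional to $r$. We now show that slowing down with $r$ is unavoidable, and identify the factor that multiplies $1/r$.

### A. Market power and a fast mechanism

Every admissible cost profile has a *nodal price* vector $p$, because the constraints are polyhedral. Its economic dispatch minimizes $p^TP$ over $\mathcal N$, and each coordinate maximizes $p_iP_i-C_i(P_i)$ over $[\underline P_i,\overline P_i]$.

Let $\mathcal W$ be the span of $\mathbf 1$ and the normals of the line limits that are active at the economic dispatch of some admissible profile. All nodal prices lie in $\mathcal W$. Let $\mathcal I$ be the set of generators that are strictly within their limits at the economic dispatch of every admissible profile. The *market power index* $s\in(0,\infty]$ is the least number such that

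$$\sum_{i\in S}\frac{p_i^2}{q_i}\le s\sum_{i\in\mathcal I\setminus S}\frac{p_i^2}{L_i}\qquad\text{for every firm }S\text{ and every }p\in\mathcal W. \tag{17}$$

It compares the price responsiveness of a firm with that of its rivals.

Assume $s\le1/8$. Let each generator bid a curve $\hat C_i^k\in\mathcal C_i$, with distances between bids measured in the $C^1$ norm and with $\vartheta=2s$. When $q_i=L_i$, such a curve amounts to a single price. The ISO takes $P^{k+1}$ and $p^k$ to be the economic dispatch and nodal price for the reported curves, and pays

$$R_i^{k+1}=R_i^k+p_i^k\Delta_i^k-\tfrac s2q_i(\Delta_i^k)^2. \tag{18}$$

Since $(p^k)^T\Delta^k\le0$, the total payment never increases.

The dispatch is Lipschitz in the reports by strong convexity. On $\mathcal I$, prices equal reported marginal costs, and by (17) a vector in $\mathcal W$ is determined linearly by its entries on $\mathcal I$. Thus prices are unique and (P1) holds. Finite bid sets exist by the Arzelà–Ascoli theorem.

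**Theorem VI.1** (Upper bound). *Let $s\le1/8$ and $N=16s/(rh)$. For every $P^0\in\mathcal P$, every prior and every Nash equilibrium of this market,*

$$\sum_{l>k}g_l\le N\Big(\frac N{N+1}\Big)^k(g_0+K\varepsilon),\qquad\mathcal T\le\Big(h+\frac{32s}r\Big)\sqrt{1+\frac{K\varepsilon}{g_0}}.$$

*Proof.* Write $|y|^2=\sum_iq_iy_i^2$ and $|p|_*^2=\sum_ip_i^2/q_i$. Fix a round, with old dispatch $P$, new dispatch $P^+=P+\Delta$ and price $p$. Define the price-taking surplus

$$\Sigma_i(p_i)=\max_{y\in[\underline P_i,\overline P_i]}\{p_i(y-P_i)-C_i(y)+C_i(P_i)\},$$

with maximizer $P_i^{\rm des}(p_i)$. Then $\Sigma_i'=P_i^{\rm des}-P_i$ and $\Sigma_i\ge\frac{q_i}2(P_i^{\rm des}-P_i)^2$. It follows that $\sqrt{2\Sigma_i}$ is $q_i^{-1/2}$-Lipschitz.

**A truthful deviation.** Suppose that firm $S$ alone switches to its true costs, producing dispatch $P'$ and price $p'$. Then $P_i'=P_i^{\rm des}(p_i')$ on $S$, so

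$$\tilde u_S\ge(1-s)\sum_{i\in S}\Sigma_i(p_i')\ge0. \tag{19}$$

This proves (P2).

Optimality over $\mathcal N$ gives $(p'-p)^T(P'-P^+)\le0$. For $i\notin S$, the $i$th term of this sum is nonnegative, and it is at least $(p_i'-p_i)^2/L_i$ if $i\in\mathcal I$. For $i\in S$, monotonicity gives $(p_i'-p_i)(P_i'-P_i^{\rm des}(p_i))\ge0$. Hence

$$\sum_{i\in\mathcal I\setminus S}\frac{(p_i'-p_i)^2}{L_i}\le(p'-p)_S^T\big(P^+-P^{\rm des}(p)\big).$$

Applying (17) to $p'-p$ yields

$$|(p'-p)_S|_*\le s\,\big|(P^+-P^{\rm des}(p))_S\big|. \tag{20}$$

**Summing over firms.** Let $\tilde p$ agree on each firm with the price created by that firm's deviation. Define $\xi,\tilde\xi\ge0$ by $\xi^2=2\sum_i\Sigma_i(p_i)$ and $\tilde\xi^2=2\sum_i\Sigma_i(\tilde p_i)$. Since $|P^{\rm des}(p)-P|\le\xi$, inequality (20) gives

$$\tilde\xi\ge\xi-|\tilde p-p|_*\ge\xi-s(\xi+|\Delta|).$$

Therefore $\tilde\xi^2\ge2\xi\tilde\xi-\xi^2\ge(1-3s)\xi^2-s|\Delta|^2$. Testing $y=P_i^*$ in $\Sigma_i$ and using $p^TP^*\ge p^TP^+$ gives

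$$\tfrac12\xi^2\ge C(P)-C(P^*)+p^T\Delta.$$

As $p^T\Delta\le0$, we obtain from (18) and (19)

$$\sum_S\tilde u_S^k\ge(1-4s)\big(C(P^k)-C(P^*)\big)+\mathbf 1^T(R^{k+1}-R^k). \tag{21}$$

**Recursion.** Let $G_k=(1-\beta)\sum_{l\ge0}\beta^lg_{k+l}$. Iterating (3) and using that the total payment never increases,

$$w_k\le\mathbb E\,\mathbf 1^T(R^{k+1}-R^k)+g_k-G_{k+1}+K\varepsilon_k.$$

Comparison with (4) and (21) gives

$$G_{k+1}\le4s\,g_k+K\varepsilon(2s)^k.$$

Replace $g_k$ by the larger sequence $g_k+K\varepsilon(2s)^{k-1}$, and redefine $G_k$ accordingly. Then $G_{k+1}\le4s\,g_k$, and so

$$G_k-G_{k+1}=(1-\beta)(g_k-G_{k+1})\ge\tfrac{rh}4g_k.$$

With $T_k=\sum_{l\ge k}g_l$, summation gives $T_{k+1}\le Ng_k$. Thus $T_1\le Ng_0$ and $T_{k+1}\le\frac N{N+1}T_k$, which is the first claim.

Since $T_k\le(N+1)g_k$, we also have $\sqrt{g_k}\le2\sqrt{N+1}\,(\sqrt{T_k}-\sqrt{T_{k+1}})$. Hence

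$$h\sum_{k\ge1}\sqrt{g_k}\le2h\sqrt{N(N+1)g_0}\le h(2N+1)\sqrt{g_0}.$$

Returning to the original sequence proves the second claim. ∎

### B. A lower bound for all mechanisms

Now allow any mechanism, with arbitrary messages and timing, that produces a dispatch $P(t)\in\mathcal P$ and payments with finite expected present values. Call it *voluntary* if every type of every firm can guarantee a payoff at least equal to its initial profit rate. Its *deficit* is $\mathbb E\int_0^\infty re^{-rt}\mathbf 1^T(R(t)-R^0)\,dt$.

Call $(P^0,c^0)$ a *regular operating point* if no generator limit is active at $P^0$ and $-c^0$ lies in the relative interior of the normal cone of $\mathcal P$ at $P^0$. Thus $P^0$ is optimal for marginal costs $c^0$, with strict complementarity. Lines may be congested. We consider cost shocks of size $\delta$, meaning $[\underline c_i,\overline c_i]=[c_i^0-\delta,c_i^0+\delta]$.

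Let $\mathcal W_0$ be the span of this normal cone. For any admissible $C$, its minimizer on $P^0+\mathcal W_0^\perp$ is within $O(\delta)$ of $P^0$. The gradient there lies in $\mathcal W_0$, within $O(\delta)$ of $c^0$. For small $\delta$ this minimizer is therefore $P^*$, so $\mathcal W=\mathcal W_0$ and $\mathcal I=[n]$.

**Theorem VI.2** (Speed limit). *Consider a regular operating point, a sufficiently small $\delta>0$, and $s<\infty$. There is a prior with independent types and $r_S=r$ for which the following holds. Every Nash equilibrium of every voluntary mechanism whose deficit is at most $sg_0/(3(1+s)^2)$ satisfies*

$$\mathcal T\ge\frac{3s}{16(1+s)^{5/2}\,r}.$$

*In particular, $\mathcal T\ge s/(8r)$ when $s\le1/8$. The mechanism may depend on the prior.*

*Proof.* **Geometry.** Let $S_0$ be a firm for which (17) is tight. Put $\hat q_i=q_i$ on $S_0$ and $\hat q_i=L_i$ elsewhere. For small $\tau>0$, use the coordinates $y_i=\sqrt{\hat q_i}(P_i-P_i^0)/\tau$. Let $Q$ be the orthogonal projector with kernel $\{(p_i/\sqrt{\hat q_i})_i:p\in\mathcal W\}$.

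By (17), every $p\in\ker Q$ satisfies $\|p_S\|^2\le\frac s{1+s}\|p\|^2$, and equality is attained for $S_0$. Hence each diagonal block satisfies $Q_{SS}\succeq\lambda I$, where $\lambda=1/(1+s)$, and $Q_{S_0S_0}$ has a unit eigenvector $e$ with eigenvalue $\lambda$. Extending vectors by zero, set

$$\bar y=Qe/\sqrt\lambda,\qquad a_S=Q_{SS}^{-1}\bar y_S,\qquad m_S=a_S^T\bar y=a_S^TQa_S,\qquad m=\sum_Sm_S.$$

Then $\|\bar y\|=1$, $\|\bar y_{S_0}\|^2=\lambda$, $m_{S_0}=1$ and $m_S\ge\|\bar y_S\|^2$. Consequently,

$$1+\frac s{1+s}\le m\le1+s,\qquad\sum_S\|a_S\|^2\le(1+s)^2. \tag{22}$$

**The prior.** Let the $\theta_S$ be independent and uniform on $[-1,1]$. For $i\in S$, put

$$C_i=c_i^0(P_i-P_i^0)+\tau^2\big(\tfrac12y_i^2-(\bar y+\theta_Sa_S)_i\,y_i\big).$$

These costs are admissible for small $\tau$. Measure money in units of $\tau^2$. The economic dispatch is $y^*=\bar y+\sum_S\theta_SQa_S$, and

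$$g_0=\tfrac12\big(1+\tfrac m3\big)\le\tfrac23(1+s),\qquad g(t)\ge\tfrac12\mathbb E\|y(t)-y^*\|^2. \tag{23}$$

**Information rents.** Fix an equilibrium and let $\tilde y=\int_0^\infty re^{-rt}y(t)\,dt$. Let $\Psi_S(\theta)$ be the best payoff of type $\theta$ against the rivals' strategies, minus its initial profit rate. Types are independent, so the payoff from any fixed plan is affine in $\theta$, with slope equal to the expectation of $a_S^T\tilde y$ under that plan.

Thus $\Psi_S$ is convex and Lipschitz, and $\Psi_S'(\theta_S)=\mathbb E[a_S^T\tilde y\mid\theta_S]$ almost everywhere. Voluntary participation gives $\Psi_S(-1)\ge0$. Integrating from $-1$ and summing over firms,

$$\sum_S\mathbb E\Psi_S\ge\mathbb E[\phi^T\tilde y],\qquad\phi=\sum_S(1-\theta_S)a_S.$$

The left side is at most $g_0$ plus the deficit. By (23), the deficit is at most $s/(4(1+s))$. On the other hand, $\mathbb E[\phi^Ty^*]=\frac23m=g_0+\frac12(m-1)$. With (22), this gives

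$$\mathbb E[\phi^T(y^*-\tilde y)]\ge\frac s{4(1+s)}.$$

**From rents to delay.** We have $\mathbb E\|\phi\|^2\le\frac43(1+s)^2$. The Cauchy–Schwarz inequality and (23) yield

$$\frac s{4(1+s)}\le\frac{2(1+s)}{\sqrt3}\,r\int_0^\infty\sqrt{2g(t)}\,dt\le\tfrac43(1+s)^{3/2}\,r\,\mathcal T.$$

This is the stated bound. ∎

### C. Consequences

The two theorems match. Take a regular operating point with $s\le1/8$, and let $h\le s/r$. Fix any prior with $g_0>0$. For small $\varepsilon$, a lump-sum payment of order $\varepsilon$ covers the rounding losses. The market (18) is then voluntary, meets the deficit bound, and has $\mathcal T\le34s/r$ in every equilibrium. The best settling time that can be guaranteed for all priors therefore lies between

$$\frac s{8r}\qquad\text{and}\qquad\frac{34s}r.$$

For independent types, Proposition IV.1 supplies the equilibria.

Every step of this market has size $O(\delta)$. If $v_0\le\rho$ and $\delta$ is small enough for the chosen $h$, Lemma II.1 keeps the network secure under all reports. By (2), the frequency deviation then also vanishes exponentially in mean square.

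**Example VI.3** (Congestion slows the market). Take $n$ single-generator firms with a common known curvature. Without congestion, $\mathcal W=\operatorname{span}\mathbf 1$ and $s=1/(n-1)$. If one congested line separates $n'$ firms from the rest, with $2\le n'\le n/2$, then $s=1/(n'-1)$.

The rate $r$ may include the hazard that the market closes, so suppose that $1/r$ is one day. With $1001$ firms and no congestion, the lower bound is about $11$ seconds. With $11$ of them behind a congested line, it is $18$ minutes, however often the market clears.

## VII. Conclusions

Paying bids only on changes of output lets each firm protect its current profit. Rivals then have little with which to punish a deviation, and every equilibrium approaches the economic dispatch. At regular operating points with $s\le1/8$, the optimal settling time is market power divided by the discount rate, up to absolute constants.

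The results concern one run of a market with constant load and costs. The matching upper bound uses cost-curve bids unless curvatures are known, and its security guarantee requires small shocks. Open problems include the sharp settling time for large $s$, the tracking of fluctuating loads, and collusion across successive reopenings of the market.

## Appendix

**Theorem A.1** (Balder [18]). *Consider a Bayesian game with finitely many players, measurable type spaces and compact metric action spaces. Suppose that payoffs are bounded, jointly measurable and continuous in the action profile. If the prior is absolutely continuous with respect to the product of its marginals, then the game has a Nash equilibrium in randomized strategies.*
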